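\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{adv}{Advantage}
\newtheorem{contr}{Contribution}
\title{Label Budget Formulas for the F Measures\\ of Prediction Rules That Arrive over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Abstract: A study must estimate the $F_\beta$ measures of $K$ prediction rules, each with root mean squared error $\delta$. The rules arrive on $R$ dates, the prevalence $p$ is known, and the study chooses which cases to label. We show that the minimax total number of labels is asymptotically
$$\frac{(1+\beta^2)^2}{4\beta^2\delta^2}\,R\,(1-M^{-1/R}),\qquad M=\min\{K,1/p\},$$
as $M\to\infty$ and $K\delta\to0$, uniformly in $R$. The leading term is therefore bounded in $K$ for rules that arrive together, and logarithmic for rules that arrive one by one. A design that does not react to its labels needs order $M/\delta^2$. We also find the finite sample order for all $K\le 1/p$, and the exact constant for a fixed number of simultaneous rules.

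\medskip
MSC-class: 62C20, 62D05, 62L05

\section{Introduction}

Let $Z\in\{0,1\}$ be a label with prevalence $p=EZ$, and let $A\in\{0,1\}$ be a rule that predicts it. The $F_\beta$ measure of this rule is
$$\phi=\frac{E(ZA)}{aEA+bp},\qquad a=\frac1{1+\beta^2},\quad b=1-a .$$
Jiang (2020) gave a sample size that achieves an asymptotic standard error $\delta$ for any rule, so that a study can be planned from $p$ alone, before the rule is specified. In his example, $Z$ records the brand of an orange juice purchase. For $F_{0.5}$ and $\delta=0.01$, his formula asks for $10250/p$ labeled purchases. The same random sample then serves every future rule.

For a rare brand this is expensive. Suppose that the market share $p$ is known from total sales, that predictions are cheap, and that each individual label has to be bought. One can then label only cases with $A=1$, and order $1/\delta^2$ labels are enough, however small $p$ is. But these labels were chosen for one rule. The next rule may flag other cases, and treating $K$ rules separately costs order $K/\delta^2$.

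{\em How many labels should be budgeted for a series of unspecified rules? Does it matter when the rules arrive?}

Earlier work on choosing test cases includes optimal importance sampling for the F measure of one rule (Sawade, Landwehr and Scheffer 2010), designs for several given systems (Schnabel, Swaminathan, Frazier and Joachims 2016), and adaptive designs that minimize a total asymptotic variance (Marchant and Rubinstein 2021). Yuan and Jiang (2025) treat several rules under random sampling. The closest setting is that of Chaganty, Paranjape, Liang and Manning (2017). They evaluate systems as they are submitted, reuse old labels through importance weights, and demonstrate the savings experimentally. To our knowledge, the minimax total cost has not been determined for either simultaneous or successive rules.

We make the following two contributions.

\begin{contr}
We determine this cost, with its sharp leading constant, for every number of arrival dates. The better of the two designs above costs order $M/\delta^2$, where $M=\min\{K,1/p\}$. The optimal design replaces $M$ by $R(1-M^{-1/R})\le\min\{R,\ln M\}$. Our lower bounds cover all sequential designs and all estimators.
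\end{contr}

\begin{contr}
We give a design that attains this constant. It solves one concave maximization problem per date, and its estimates are unbiased with variance at most $\delta^2$ in finite samples.
\end{contr}

Several ingredients are borrowed. The estimator uses the balance heuristic of Veach and Guibas (1995), and He and Owen (2014) choose mixture weights from a pilot sample by convex optimization. A logarithmic objective that controls many variances at once goes back to Kiefer and Wolfowitz (1960). Our optimality conditions are a penalized form of those for mixture likelihoods (Lindsay 1983). Related logarithmic potentials appear in online matrix sampling (Cohen, Musco and Pachocki 2016) and in reinforcement learning (Amortila, Foster and Krishnamurthy 2024). Our treatment of the pilot sample is a stability argument in the sense of Bousquet and Elisseeff (2002).

\section{Main results}

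\subsection{Formulas}

Fix $a,b>0$ with $a+b=1$. The {\em pool} is an infinite sequence of iid copies of $(Z,A_1,\dots,A_K)\in\{0,1\}^{K+1}$, called cases. Their law is unknown except that $EZ=p$. The rules are divided into batches $B_1,\dots,B_R$, some of which may be empty.

At date $j$, the values of the rules in $B_j$ become visible for all cases. The joint law of the visible rules can therefore be treated as known. A {\em plan} then buys finitely many labels, one at a time. It may use all visible values, all earlier labels and a random seed to choose the next case or to stop. It must report $\hat\phi_k$ for each $k\in B_j$ before the next date.

Let $\phi_k$ be the F measure of $A_k$. A plan is {\em $\delta$-accurate} if $E(\hat\phi_k-\phi_k)^2\le\delta^2$ for every $k$, every law with $EZ=p$, and every division into batches. Its {\em cost} is the supremum, over these laws and divisions, of the expected total number of labels. Let $N=N(K,R,p,\delta)$ be the infimum of the costs of $\delta$-accurate plans, and write
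$$n_0=\frac1{4ab\delta^2},\qquad M=\min\{K,1/p\},\qquad H=R(1-M^{-1/R}).$$

\begin{prop}
(i) For all $K,R,p,\delta$ and every $w>0$,
$$N\le\Big(1+\frac1w\Big)Rn_0+\frac{2K\sqrt{1+w}}{a\delta}.$$

(ii) If $K,R,p,\delta$ vary in any way such that $M\to\infty$ and $K\delta/H\to0$, then
$$N=(1+o(1))\,Hn_0 .$$

(iii) There are $c,C>0$, depending only on $a$, such that for all $K,R\geq1$, $p\le\min\{1/4,1/K\}$ and $\delta\le1/16$,
$$c\le N\Big/\Big(\frac{\min\{R,\ln 2K\}}{\delta^2}+\frac K\delta\Big)\le C .$$

(iv) For every fixed $K$,
$$\lim_{\delta\to0}\ \delta^2\sup_pN(K,1,p,\delta)=\frac{K}{4a(a+bK)} .$$

(v) Let $p\le1/4$ and $\delta\le1/16$. A $\delta$-accurate plan whose selection of cases does not depend on the labels costs at least $3M/(320\delta^2)$, even when $R=1$.
\end{prop}

\begin{cor}
Let $M\to\infty$ and $K\delta\to0$. Then $N\sim n_0$ if the rules arrive together, $N\sim Rn_0$ if $R$ is fixed, and $N\sim n_0\ln M$ if $R=K$.
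\end{cor}

For the $F_1$ measure, the constant in (iv) is $K/(K+1)$. So as $\delta\to0$, any fixed number of simultaneous rules costs less than twice as much as one rule, in the worst case.

We now describe the plan behind (i). Let $X=(A_1,\dots,A_K)$ be the {\em pattern} of a case, and put
$$s_k=\frac{EA_k}{p},\qquad D_k=as_k+b,\qquad \gamma=1+\frac1w,\qquad n_*=\frac{\sqrt{1+w}}{a\delta}.$$
A rule with $s_k=0$ gets the estimate $0$ and is dropped. To {\em sample $A_k$ at rate $t$} means to label a Poisson$(ts_k)$ number of fresh cases with $A_k=1$.\footnote{Split the pool in advance into infinitely many infinite parts, and use a new part for each sample.} The plan keeps a {\em main sample}, which grows over the dates. Its rate at a pattern $x$ is the sum of the rates at which the rules with $x_k=1$ have been sampled into it. Let $y(x)$ be this rate just before the following steps are applied to a batch $B$.

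\begin{enumerate}
\item Draw a separate pilot sample, by sampling each $A_k$, $k\in B$, at rate $u_k=n_*/s_k$. Let $\xi_1,\xi_2,\dots$ be the patterns of the pilot cases with $Z=1$, and let $u(x)=\sum_{k\in B}u_kx_k$.
\item Write $z(x)=y(x)+\sum_{k\in B}t_kx_k$, and choose $t\in(0,\infty)^B$ to maximize
$$G(t)=\sum_i\frac{\ln z(\xi_i)}{u(\xi_i)}+\sum_{k\in B}\Big(\frac w{u_k}\ln t_k-\frac{\delta^2D_k^2}{\gamma}\,t_k\Big).$$
\item Sample each $A_k$, $k\in B$, into the main sample at rate $t_k$. Report
$$\hat\phi_k=\frac1{D_k}\sum\frac1{z(X)},$$
where the sum is over all cases of the main sample with $Z=A_k=1$.
\end{enumerate}
The functions $y,u,z$ involve only visible rules. For the upper bounds in (ii) and (iii), we also use a version with a small additional sample, described in Section 3.

\begin{rem}
The prevalence has to come from outside the study. If it is unknown, even one rule can require order $1/(p\delta^2)$ labels (see the paragraph after Lemma 1). If only a bound $p'\ge p$ is known, the plan can be run with $p'$, and the proof of (i) is unchanged. It then estimates $E(ZA_k)/(aEA_k+bp')$, which lies between $(p/p')\phi_k$ and $\phi_k$. In particular, the same budget gives the precision of each rule with $EA_k\ge p'$ with standard error at most $\delta$.
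\end{rem}

\begin{rem}
The Tversky index with weights $(\alpha a,\alpha b)$, $\alpha>0$, equals $\phi/\{\alpha+(1-\alpha)\phi\}$. This map and its inverse are Lipschitz on $[0,1]$. So for small $\delta$, Result (iii) holds for every Tversky index, including the Jaccard index, with constants depending on the weights.
\end{rem}

\begin{rem}
The rules are arbitrary, but they may not be trained on the purchased labels or on earlier reports. We do not determine the order of $N$ when $K$ is much larger than both $1/p$ and $H/\delta$.
\end{rem}

\subsection{Advantages}

\begin{adv}
The budget can be fixed before any rule is seen, and the bound in (i) does not involve $p$. Each further rule in a batch adds only order $1/\delta$ labels. However many rules and dates there are, the coefficient of $1/\delta^2$ grows at most like $\ln(1/p)$, compared with $1/p$ under random sampling.
\end{adv}

\begin{adv}
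Standard errors remain explicit. With the sum taken as in Step 3, $D_k^{-2}\sum z(X)^{-2}$ is an unbiased estimate of the variance of $\hat\phi_k$.
\end{adv}

\subsection{Example application}

Take $F_{0.5}$ and $\delta=0.01$, so that $(a,b)=(0.8,0.2)$ and $n_0=15625$. Consider a hypothetical brand with market share $p=0.001$, and $K=100$ rules. One rule can be evaluated from $1/(4a\delta^2)=3125$ of its flagged cases, since its binomial variance satisfies $r(s_k-r)/D_k^2\le1/(4a)$ for every possible recall $r$. The formulas give the following budgets.

\begin{center}
\begin{tabular}{lr}
Design & Expected labels, at most\\ \hline
Random sample, planned as in Jiang (2020) & 10,250,000\\
A separate sample for each rule & 312,500\\
Result (i), four dates, $w=3$ & 133,334\\
Result (i), one date, $w=1.25$ & 65,625
\end{tabular}
\end{center}

The last two rows include the pilot samples. They hold for any 100 rules and use no large sample approximation.

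\section{Proof of the proposition}

Let $\mu(x)=P(Z=1,X=x)/p$, which sums to one. The recall of $A_k$ is $r_k=\sum_x\mu(x)x_k$, and $\phi_k=r_k/D_k$. Put
$$e_k=4abs_k/D_k^2\le1,\qquad L=\ln M,\qquad\psi_R(\ell)=R(1-e^{-\ell/R}).$$
On $[0,\infty)$ the function $\psi_R$ is increasing, concave and 1-Lipschitz. Also $H=\psi_R(L)$ lies between $(1-e^{-1})\min\{R,L\}$ and $\min\{R,L\}$.

\medskip
{\bf For (i):} When $A_k$ is sampled at rate $t$, the numbers of positive cases with the various patterns $x$ are independent Poisson variables with means $tx_k\mu(x)$. The rates of the main sample depend only on the pilots. Given the pilots, the corresponding counts in the main sample are therefore independent Poisson with means $z(x)\mu(x)$. Hence $\hat\phi_k$ is unbiased, and
\begin{equation}\label{var}
\mathrm{var}(\hat\phi_k)=D_k^{-2}\,E\sum_{x:x_k=1}\frac{\mu(x)}{z(x)} .
\end{equation}

The function $G$ is strictly concave and tends to $-\infty$ at the boundary and at infinity. Its unique maximizer satisfies
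\begin{equation}\label{kkt}
\frac{w}{u_kt_k}+\sum_i\frac{\xi_{ik}}{u(\xi_i)z(\xi_i)}=\frac{\delta^2D_k^2}{\gamma},\qquad k\in B .
\end{equation}

We first show that one pilot case has little effect. Fix $x$ with $u(x)>0$. Let $t^x$ and $z^x$ be the maximizer and the rate obtained when one more copy of $x$ is added to the list $\xi$. Write $g=z(x)-y(x)$ and $g^x=z^x(x)-y(x)$. We claim that $g^x\le\gamma g$.

Subtract the two versions of (\ref{kkt}), multiply by $t_k^x-t_k$, and sum over $k$. The terms from the common pilot cases are nonnegative by concavity, so
$$\sum_{k\in B}\frac w{u_k}\,\frac{(t_k^x-t_k)^2}{t^x_kt_k}\le\frac{g^x-g}{u(x)z^x(x)} .$$
Suppose that $\rho=g^x/g>1$. Some $k\in B$ with $x_k=1$ has $t_k^x/t_k\ge\rho$, and this $k$ has $u_k\le u(x)$. Since $z^x(x)\ge g^x$, we get $w(\rho-1)^2/\rho\le(\rho-1)/\rho$, that is, $\rho\le\gamma$. This proves the claim, which implies
\begin{equation}\label{stab}
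z^x(x)\le\gamma z(x),\qquad 1-\frac{y(x)}{z^x(x)}\le\gamma\Big(1-\frac{y(x)}{z(x)}\Big).
\end{equation}

A Poisson variable $Y$ satisfies $E\{Yf(Y)\}=EY\cdot Ef(Y+1)$. Apply this to each pattern count of the current pilot, conditionally on the earlier pilots. For any $F\ge0$ we obtain Mecke's formula
\begin{equation}\label{mecke}
E\sum_i\frac{F(\xi_i,t)}{u(\xi_i)}=\sum_{x:u(x)>0}\mu(x)\,EF(x,t^x).
\end{equation}
Now (\ref{stab}), (\ref{mecke}) and (\ref{kkt}) give, in this order,
$$E\sum_{x:x_k=1}\frac{\mu(x)}{z(x)}\le\gamma E\sum_{x:x_k=1}\frac{\mu(x)}{z^x(x)}
=\gamma E\sum_i\frac{\xi_{ik}}{u(\xi_i)z(\xi_i)}\le\delta^2D_k^2 .$$
By (\ref{var}), the plan is $\delta$-accurate.

To bound its cost, multiply (\ref{kkt}) by $\gamma s_kt_k/(\delta^2D_k^2)=\gamma n_0e_kt_k$. The first term becomes $(1+w)s_k^2/(n_*\delta^2D_k^2)$, which is at most $n_*$ because $s_k/D_k\le1/a$. Therefore
\begin{equation}\label{cost}
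\sum_{k\in B}s_kt_k\le|B|n_*+\gamma n_0\sum_i\frac1{u(\xi_i)}\cdot\frac{\sum_{k\in B}e_kt_k\xi_{ik}}{z(\xi_i)} .
\end{equation}
The last fraction is at most one. By (\ref{mecke}), Step 3 uses at most $|B|n_*+\gamma n_0$ labels on average. The pilot uses $|B|n_*$ on average. Summing over the dates proves (i).

\medskip
{\bf For the upper bounds in (ii) and (iii):} Let $h=n_0/M$. We enlarge the main sample as follows, and count the additional rates in $y$.

If $1/p\le K$, sample the whole population (the rule $A\equiv1$) at rate $h$ before the first date. This costs $h/p=n_0$. If $K<1/p$, sample each new rule $A_k$ at rate $he_k$ just before Step 1. This costs $h\sum_ks_ke_k\le4bn_0/a$ in total. In both cases,
$$e_k\le\min\{1,y(x)/h\}\quad\mbox{whenever $k\in B$ and $x_k=1$.}$$
The proof of accuracy is unchanged. Let $y_j,z_j$ be the rates at date $j$, so that $y_1\le z_1\le y_2\le\dots\le z_R$. By (\ref{cost}), (\ref{mecke}) and (\ref{stab}), the expected cost of Step 3 over all dates is at most
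$$Kn_*+\gamma^2n_0\,E\sum_x\mu(x)S(x),\qquad S=\sum_{j=1}^R\min\Big\{1,\frac{y_j}h\Big\}\Big(1-\frac{y_j}{z_j}\Big),$$
where a term with $z_j=0$ is zero.

Write $\wedge$ and $\vee$ for minimum and maximum. For $0\le y\le z$ with $z>0$,
$$\min\Big\{1,\frac yh\Big\}\Big(1-\frac yz\Big)\le\frac{z\wedge h-y\wedge h}h+\Big(1-\frac{y\vee h}{z\vee h}\Big).$$
This is immediate if $y\ge h$ or $z\le h$. Otherwise it follows from $1-y/z\le(1-y/h)+(1-h/z)$.

Over the dates, the first terms on the right sum to at most one. The second terms have the form $1-e^{-\ell_j}$, with $\ell_j\geq0$ and $\sum_j\ell_j\le\ln(1+z_R/h)$. By concavity,
$$S\le1+\psi_R(\ln(1+z_R/h)).$$
Let $Tn_0$ be the expected final size of the main sample, which is finite by (\ref{cost}). The expected number of positives in it is $E\sum_x\mu(x)z_R(x)\le Tn_0$. Jensen's inequality gives
$$E\sum_x\mu(x)S(x)\le1+\psi_R(\ln(1+MT))\le1+H+\ln(1+T).$$
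Consequently
$$T\le\max\{1,4b/a\}+4b\sqrt{1+w}\,K\delta+\gamma^2\{1+H+\ln(1+T)\}.$$
The term $\gamma^2\ln(1+T)$ is at most $(1-1/\gamma)T$ plus a constant depending on $w$. Rearranging and adding the pilots, we obtain
\begin{equation}\label{upper}
N\le n_0\{\gamma^3H+C_{a,w}(1+K\delta)\}.
\end{equation}

With $w=1$, this is the upper bound in (iii). For (ii), it is enough to consider subsequences on which $R\to\infty$ or $R$ is constant. In the first case $H\to\infty$, and we use (\ref{upper}). In the second case $H\to R$, and we use (i). Either way $\limsup N/(Hn_0)\le\gamma^3$, and we let $w\to\infty$.

\medskip
{\bf An information inequality.} The lower bounds use the van Trees inequality (see Gill and Levit 1995), in the following sequential form.

Consider laws indexed by $\theta$ in a closed cube of side $2\kappa$, under which the law of the rules does not depend on $\theta$. Fix a date. Let $\eta_\theta$ be the probability of $Z=1$ given the rules visible at that date. Assume that for each visible pattern, $\eta_\theta$ is affine in $\theta$, and is either constant in $\theta$ or valued in $(0,1)$. The information in one label about $\theta_k$ is
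$$\iota_k=\frac{(\partial\eta_\theta/\partial\theta_k)^2}{\eta_\theta(1-\eta_\theta)},$$
taken to be zero in the constant case. Give the coordinates of $\theta$ independent priors with densities proportional to $(\kappa^2-v^2)^2$, where $v$ is the distance from the midpoint. Each prior has Fisher information $10/\kappa^2$.

\begin{lem}
Suppose that a plan reports, at this date, an estimate of a smooth function $\phi(\theta)\in[0,1]$ with mean squared error at most $\delta^2$ for every $\theta$. Let $\mathcal I_k$ be the expected sum of $\iota_k$ over all cases labeled up to the report. Then, with expectations including the prior,
$$\mathcal I_k+10/\kappa^2\ge(E\,\partial\phi/\partial\theta_k)^2/\delta^2 .$$
\end{lem}

{\em Proof.} Stop the plan and report $0$ if it asks for more than $n$ labels. This does not increase $\mathcal I_k$, and the Bayes risk becomes at most $\delta^2+o(1)$ as $n\to\infty$. Given the seed and the values visible at this date, the joint density of $\theta$ and the purchased labels is the prior times a product of Bernoulli probabilities. Let $Q$ be the derivative of its logarithm in $\theta_k$. The scores of successive labels are martingale differences given $\theta$, so $EQ^2\le\mathcal I_k+10/\kappa^2$. Integration by parts gives $E\{(\hat\phi-\phi)Q\}=E\,\partial\phi/\partial\theta_k$. Apply the Cauchy--Schwarz inequality and let $n\to\infty$. $\square$

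\medskip
The claim in Remark 1 about unknown prevalence is a first application. Take $EA=p_0\le1/4$, $Z=1$ on $\{A=1\}$, and $P(Z=1,A=0)=\theta p_0$ with $\theta\in[1/4,3/4]$. Then $\phi=1/(1+b\theta)$, while each label has information $O(p_0)$.

\medskip
{\bf For the lower bound in (ii):} We prove that
\begin{equation}\label{lower}
N\ge(1-o(1))Hn_0\quad\mbox{as $M\to\infty$, uniformly subject to $M\delta\le L$.}
\end{equation}
This covers (ii), where eventually $M\delta\le K\delta\le H\le L$. The idea is to confine the positives to a smaller set at each date, so that a known fraction of the earlier labels becomes useless. Put
$$s=\frac ba,\qquad J=\min\{R,\lceil L^2\rceil\},\qquad\kappa=\frac1{JL},\qquad L'=L-10\ln L,$$
$$q=e^{-L'/J},\qquad m_j=\lceil ML^{-5}q^{j-1}\rceil\quad(j=1,\dots,J).$$
For large $M$ we have $m_1\ge\dots\ge m_J\ge L^5$, $\sum_jm_j\le K$ and $m_1sp\le1$. Also $m_1\delta/\kappa=O(1/L)$.

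Give each case independent variables $U,W_1,\dots,W_J$, with $U$ uniform on $[0,1]$ and $W_j$ uniform on $\{1,\dots,m_j\}$. Let $\mathcal U_j=\{U\le m_jsp\}$. With $I(\cdot)$ denoting an indicator, batch $j$ consists of the rules
$$A_{jk}=I(\mathcal U_j)\,I(W_j=k),\qquad k=1,\dots,m_j .$$
Any remaining rules are identically zero. For $\theta_{jk}\in[-\kappa,\kappa]$, let $\bar\theta_j=m_j^{-1}\sum_k\theta_{jk}$ and
$$P(Z=1\mid U,W)=\frac{I(\mathcal U_J)}{m_Js}\Big\{1+\sum_{i=1}^J(\theta_{iW_i}-\bar\theta_i)\Big\}.$$
The sum has mean zero and absolute value at most $2/L$. So this is a valid law for large $M$, and $EZ=p$. At date $j$,
$$\eta_\theta=\frac{I(\mathcal U_j)}{m_js}\Big\{1+\sum_{i=1}^j(\theta_{iW_i}-\bar\theta_i)\Big\},\qquad
\phi_{jk}=\frac{1+\theta_{jk}-\bar\theta_j}{2bm_j}.$$
A label outside $\mathcal U_j$ carries no information. A label in $\mathcal U_j$ has
$$\sum_k\iota_{jk}=\frac{1-1/m_j}{(m_js)^2\eta_\theta(1-\eta_\theta)}\le\frac{1+o(1)}{m_js}.$$

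Take a $\delta$-accurate plan of finite cost. Let $N_j$ be the expected number of cases in $\mathcal U_j$ that it has labeled by the end of date $j$, averaged over the prior. Summing Lemma 1 over $k$ gives
$$\frac{(1+o(1))N_j}{m_js}+\frac{10m_j}{\kappa^2}\ge\frac{(1-1/m_j)^2}{4b^2m_j\delta^2}.$$
Since $s/(4b^2\delta^2)=n_0$ and $m_j\delta/\kappa\to0$, we have $N_j\ge(1-o(1))n_0$ uniformly in $j$.

Now fix a case. Whether it is labeled by the end of date $j$ is determined by the visible values, the seed, and the labels of the {\em other} cases: run the plan until it first asks for this case. Given $\theta$ and the values visible at date $j$, this event is therefore independent of the case's own $U$. If the case is in $\mathcal U_j$, its $U$ is conditionally uniform on $[0,m_jsp]$.

It follows that for $j<J$, the expected number of cases in $\mathcal U_j\setminus\mathcal U_{j+1}$ labeled by the end of date $j$ is $(1-m_{j+1}/m_j)N_j$. These sets and $\mathcal U_J$ are disjoint, and $m_{j+1}/m_j\le q+L^{-5}$. So the cost is at least
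$$N_J+\sum_{j<J}\Big(1-\frac{m_{j+1}}{m_j}\Big)N_j\ge(1-o(1))\,n_0\,\{\psi_J(L')-JL^{-5}\}.$$
By concavity, $\psi_J(L')\ge(L'/L)\psi_J(L)$. If $J=R$, then $\psi_J(L)=H$. Otherwise $\psi_J(L)\ge L-L^2/(2J)\ge L-1/2\ge(1-o(1))H$. Since $H\ge1-1/M$ and $JL^{-5}\to0$, this proves (\ref{lower}).

\medskip
{\bf For (v) and the lower bound in (iii):} Let the first batch contain $m=\lceil M/4\rceil$ disjoint rules with $EA_k=p$, and let all other rules be zero. Then $m\le K$ and $mp\le1/2$. Put $q_0=p/(1-mp)$, so that $q_0\le2p\le1/2$ and $mq_0\le1$.

Under the law $P_{k,r}$, let $Z=1$ have probability $r$ on $A_k$, probability $0$ on the other rules, and probability $(1-r)q_0$ on the unflagged cases. Then $EZ=p$ and $\phi_k=r$.

Apply Lemma 1 with $r\in[1/4,3/4]$ and $\kappa=1/4$. Since $\delta\le1/16$,
$$\mathcal I\ge\delta^{-2}-160\ge3/(8\delta^2).$$
A label has information at most $6$ on $A_k$, zero on the other rules, and at most $8q_0\le16p\le4$ on the unflagged cases. Hence
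\begin{equation}\label{one}
N\ge1/(16\delta^2).
\end{equation}
If the selection of cases does not depend on the labels, it has the same distribution under all $P_{k,r}$, with expected size $n$, say. Some $A_k$ receives at most $n/m\le4n/M$ labels on average. For this $k$ we have $\mathcal I\le24n/M+16pn\le40n/M$, which proves (v).

Return to a general plan. The law $P_0=P_{k,0}$ does not depend on $k$. Under $P_0$, let $n_k$ and $n'$ be the expected numbers of labels in $A_k$ and among the unflagged cases. By Chebyshev's inequality, the event $\{\hat\phi_k>4\delta\}$ has probability at most $1/16$ under $P_0$ and at least $15/16$ under $P_{k,8\delta}$. Use Pinsker's inequality and the chain rule for the Kullback--Leibler divergence, truncating as in Lemma 1. For unflagged cases, bound the divergence by the chi-square distance. This gives
$$1\le2(7/8)^2\le n_k\ln\frac1{1-8\delta}+n'\,\frac{(8\delta q_0)^2}{q_0/4}\le16\delta\,(n_k+q_0n').$$
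Summing over $k$ and using $mq_0\le1$, we obtain
\begin{equation}\label{search}
N\ge m/(16\delta)\ge M/(64\delta).
\end{equation}

By (\ref{lower}), there is a constant $M_0$ such that $N\ge Hn_0/2$ when $M\ge M_0$ and $M\delta\le L$. If $M\delta>L$, then (\ref{search}) gives $N\ge H/(64\delta^2)$. If $M<M_0$, then $H$ is bounded and (\ref{one}) applies. Together with (\ref{one}) and (\ref{search}), this shows that $N$ is at least a constant times $(1+H)/\delta^2+M/\delta$. In (iii) we have $M=K$, and $1+H$ has the order of $\min\{R,\ln2K\}$.

\medskip
{\bf For (iv):} Write $C_K=K/\{4a(a+bK)\}$. In this part, $x$ ranges over the nonzero patterns of positive probability. Put
$$\ell_x=\frac{P(X=x)}p,\quad\eta_x=P(Z=1\mid X=x),\quad\sigma_x^2=\eta_x(1-\eta_x),\quad c_{kx}=\frac{x_k\ell_x}{D_k}.$$
Then $\phi_k=\sum_xc_{kx}\eta_x$, the $c_{kx}$ are known, and $\sum_xc_{kx}\le1/a$.

We first show that a good allocation to these strata exists. Let $t\in[0,\infty)^K$ maximize $\sum_x\mu(x)\ln(t\cdot x)-\sum_kD_k^2t_k$, omitting terms with $\mu(x)=0$. The optimality conditions are
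$$\sum_x\frac{\mu(x)x_k}{t\cdot x}\le D_k^2,\qquad\rho_k\equiv D_k^2t_k=\sum_x\mu(x)\frac{t_kx_k}{t\cdot x}.$$
Thus $\rho_k\le r_k$ and $\sum_k\rho_k\le1$. Let $\lambda_x=\ell_x(1-\eta_x)\,t\cdot x$. Since $\mu(x)=\ell_x\eta_x$, the first condition gives $\sum_{x:\sigma_x>0}c_{kx}^2\sigma_x^2/\lambda_x\le1$ for every $k$. Also $D_k^2\ge4a(s_k-\rho_k)(a\rho_k+b)$, so
$$\sum_x\lambda_x=\sum_k\frac{\rho_k(s_k-r_k)}{D_k^2}\le\sum_k\frac{\rho_k}{4a(a\rho_k+b)}\le C_K,$$
where the last step uses concavity and monotonicity.

The plan learns such an allocation. It labels $\lceil1/\delta\rceil$ pilot cases in each stratum, obtains proportions $\hat\eta_x$, and sets $\bar\sigma_x^2=\hat\eta_x(1-\hat\eta_x)+\delta^{1/3}$. It chooses positive numbers $\hat\lambda_x$ of minimal sum, subject to
$$\sum_xc_{kx}^2\bar\sigma_x^2/\hat\lambda_x\le1-\delta\quad\mbox{for all }k.$$
It then reports the stratified estimates from $\lceil\hat\lambda_x/\delta^2\rceil$ fresh labels in each stratum.

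By Hoeffding's inequality, $\sigma_x^2\le\bar\sigma_x^2\le\sigma_x^2+2\delta^{1/3}$ for all $x$, except with probability $\zeta\le2^{K+1}\exp(-2\delta^{-1/3})$. The mean squared error is thus at most $(1-\delta)\delta^2+\zeta/a^2\le\delta^2$ for small $\delta$.

Fix $\epsilon>0$. Outside the exceptional event, the vector with entries $(1+\epsilon)(\lambda_x+\epsilon)$ is feasible once $\delta$ is below a threshold depending only on $a,K,\epsilon$. For $\delta\le1/2$, the constant vector $4/a^2$ is always feasible. So the cost is at most
$$\{(1+\epsilon)(C_K+2^K\epsilon)+o(1)\}/\delta^2,$$
uniformly in $p$. Letting $\epsilon\to0$ proves the upper bound.

For the lower bound, fix $\epsilon\in(0,1/4)$ and take $K$ disjoint rules with $s_k=s=2/K+b/a$. Let their recalls be $\theta_k\in\Theta=[(1-2\epsilon)/K,(1-\epsilon)/K]$. Thus $\eta_\theta=\theta_k/s$ on $A_k$, and $\eta_\theta=(1-\sum_k\theta_k)/(1/p-Ks)$ on the unflagged cases.

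The total information $\sum_l\iota_l$ of a label in $A_k$ is $1/\{\theta_k(s-\theta_k)\}$. For an unflagged case it tends to zero, uniformly in $\theta$, as $p\to0$. For a sufficiently small fixed $p$, summing Lemma 1 over $k$ therefore gives
$$\liminf_{\delta\to0}\delta^2N\ge K\min_{\theta\in\Theta}\frac{\theta(s-\theta)}{(as+b)^2}.$$
As $\epsilon\to0$, the right side tends to $(1/K+b/a)/\{4(a/K+b)^2\}=C_K$.

\medskip
Q.E.D.

\section*{References}

\begin{description}

\item Amortila, P., Foster, D. J. and Krishnamurthy, A. (2024). Scalable Online Exploration via Coverability, International Conference on Machine Learning.

\item Bousquet, O. and Elisseeff, A. (2002). Stability and Generalization, Journal of Machine Learning Research 2, 499--526.

\item Chaganty, A., Paranjape, A., Liang, P. and Manning, C. D. (2017). Importance Sampling for Unbiased On-Demand Evaluation of Knowledge Base Population, Proceedings of EMNLP, 1038--1048.

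\item Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online Row Sampling, Proceedings of APPROX/RANDOM.

\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees Inequality: A Bayesian Cram\'er--Rao Bound, Bernoulli 1, 59--79.

\item He, H. Y. and Owen, A. B. (2014). Optimal Mixture Weights in Multiple Importance Sampling, arXiv preprint.

\item Jiang, W. (2020). Statistical Formulas for F Measures, arXiv:2012.14894.

\item Kiefer, J. and Wolfowitz, J. (1960). The Equivalence of Two Extremum Problems, Canadian Journal of Mathematics 12, 363--366.

\item Lindsay, B. G. (1983). The Geometry of Mixture Likelihoods: A General Theory, Annals of Statistics 11, 86--94.

\item Marchant, N. G. and Rubinstein, B. I. P. (2021). Needle in a Haystack: Label-Efficient Evaluation under Extreme Class Imbalance, Proceedings of KDD; arXiv:2006.06963.

\item Sawade, C., Landwehr, N. and Scheffer, T. (2010). Active Estimation of F-Measures, Advances in Neural Information Processing Systems 23, 2083--2091.

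\item Schnabel, T., Swaminathan, A., Frazier, P. I. and Joachims, T. (2016). Unbiased Comparative Evaluation of Ranking Functions, arXiv:1604.07209.

\item Veach, E. and Guibas, L. J. (1995). Optimally Combining Sampling Techniques for Monte Carlo Rendering, Proceedings of SIGGRAPH, 419--428.

\item Yuan, Z. and Jiang, W. (2025). Confidence Intervals for Evaluation of Data Mining, arXiv:2502.07016.

\end{description}

\end{document}
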